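# Estimating the heat kernel of a manifold up to isometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ independent points are observed without noise on an unknown compact connected submanifold without boundary, of dimension $d\ge2$ and smoothness $k\ge4$, with an unknown positive $C^2$ density. Under uniform bounds on the manifold and the density, we determine the minimax rate for estimating the heat kernel up to a relabeling of the points, and for estimating the persistence diagram of the heat kernel signature. Both rates equal $n^{-k/d-1/2}$ for $d=2,3$ and $(\log n/n)^{(k+2)/d}$ for $d\ge4$. For $d\ge3$, this is polynomially faster than any estimator of the signature as a function on the manifold can be.

## 1 Introduction

The heat kernel of a manifold does not change when the manifold is bent without stretching. For this reason its diagonal, the heat kernel signature (HKS) of Sun et al. (2009), is used to recognize one shape in different poses. Two poses come without a correspondence between their points. They are therefore compared through quantities that do not depend on how points are labeled, such as the persistence diagram of the HKS (Dey et al., 2010) or a spectral distance (Bérard et al., 1994; Kasue and Kumura, 1994).

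This work determines how accurately such quantities can be estimated from a point cloud. We assume noiseless sampling from a positive $C^2$ density on a closed connected manifold of dimension $d\ge2$ with $k\ge4$ bounded derivatives. The minimax rate, including its logarithmic factor, is
$$
r_n=\begin{cases}n^{-k/d-1/2},&d=2,3,\\ (\log n/n)^{(k+2)/d},&d\ge4.\end{cases}\tag{1}
$$
The usual approach is to estimate the HKS in the sup-norm and then apply a stability theorem. For $d\ge3$ this *cannot* give (1), because the sup-norm risk is at least of order $n^{-(k+1)/d}$ (Proposition 4.4). The gain comes from a perturbation formula: the most singular part of the error in the heat kernel is a *displacement of the points*, and one displacement serves all diffusion times. Label-free quantities are insensitive to this part, so it need not be estimated.

The starting point is Bae and Polonik (2026a). They extend the graph-based estimator of Dunson et al. (2021) to the whole manifold by kernel smoothing, with a bound for the HKS that is no better than $n^{-1/(4d+13)}$. They also show that normalized kernel smoothing fluctuates less at critical points of the smoothed function. Persistence diagrams record critical values, so this observation suggested the present question. Further results on graph-based estimators are in Bae and Polonik (2026b) and Cheng and Wu (2026). García Trillos et al. (2025) and Chaubet and Divol (2025) derive minimax rates for eigenpairs of density-weighted Laplacians, where the difficulty comes from the density. For the manifold itself and for its geodesic distances, the minimax rate is $n^{-k/d}$ up to logarithms (Aamari and Levrard, 2019; Aamari et al., 2023). We know of no earlier minimax rate for a spectral distance or for the persistence diagram of the HKS.

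Several tools are borrowed. Correcting an interpolant with fresh residuals goes back to Bakhvalov (1959); see Krieg et al. (2022) for i.i.d. points. The exponents in (1) also occur in the randomized solution of second order elliptic equations with a known operator (Heinrich, 2006). Our displacement is modeled on the passage to harmonic coordinates (DeTurck and Kazdan, 1981). Logarithmic lower bounds from unsampled regions of a manifold appear in Kim and Zhou (2015).

Section 2 fixes notation. Section 3 states the perturbation formula, and Section 4 gives the estimator and the minimax bounds. Section 5 applies them to persistence diagrams and to the comparison of two shapes. All proofs are in the appendix.

## 2 Preliminaries

Let $M\subset\mathbb R^D$ be a compact submanifold. We write $\Pi_x$ for the orthogonal projection onto $T_xM$ and $\mathrm{II}$ for the second fundamental form. Gradients are regarded as vectors in $\mathbb R^D$, balls $B(x,r)$ are open and Euclidean, and integrals are taken with respect to volume. The volume of the unit ball of $\mathbb R^d$ is $v_d$.

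The heat kernel $p^M_t(x,y)$ is the fundamental solution of $\partial_t=\operatorname{div}\nabla$, and the HKS is $H^M_\tau(x)=p^M_\tau(x,x)$. A dot denotes a time derivative.

A *kernel space* $(N,q)$ is a compact smooth manifold $N$ with a continuous function $q_t(x,y)$ on $(0,\infty)\times N\times N$. We identify $M$ with $(M,p^M)$, and set
$$
\mathsf d\big((N,q),(N',q')\big)=\inf_{\Phi}\ \sup_{t>0}\ \sup_{x,y\in N}e^{-t-1/t}\,\big|q_t(x,y)-q'_t(\Phi x,\Phi y)\big|.
$$
The infimum is over homeomorphisms $\Phi:N\to N'$, with $\inf\emptyset=\infty$. This is a variant of the spectral distance of Kasue and Kumura (1994), who allow arbitrary maps and normalize the volume. It satisfies the triangle inequality, and it depends on a Riemannian manifold only through its isometry class.

Let $\mathrm{Dgm}_\tau(N,q)$ be the persistence diagram of the superlevel sets of $x\mapsto q_\tau(x,x)$. Let $\mathsf b$ be the bottleneck distance, maximized over homological degrees. By the stability theorem (Cohen-Steiner et al., 2007; Chazal et al., 2016), the diagrams of two continuous functions on a compact smooth manifold differ by at most their sup-distance. Hence
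$$
\mathsf b\big(\mathrm{Dgm}_\tau(N,q),\mathrm{Dgm}_\tau(N',q')\big)\le e^{\tau+1/\tau}\,\mathsf d\big((N,q),(N',q')\big).\tag{2}
$$

## 3 Perturbation of the heat kernel up to isometry

Fix integers $2\le d<D$ and $k\ge4$, and a constant $L\ge1$.

**Assumption 3.1.** $M\subset\overline{B}(0,L)$ is a compact connected $d$-dimensional submanifold without boundary. For each $x\in M$,
$$
M\cap B(x,1/L)=\{x+v+\varphi_x(v):v\in T_xM,\ |v|<1/L\}\cap B(x,1/L).
$$
Here $\varphi_x$ is a $C^{k-1,1}$ map into $(T_xM)^\perp$ with $\varphi_x(0)=0$ and $D\varphi_x(0)=0$, whose derivatives of orders $2,\dots,k$ are bounded by $L$.

**Assumption 3.2.** $X_1,\dots,X_n$ are i.i.d. from $P=\rho\,\mathrm{vol}_M$, where $\rho\ge1/L$ is the restriction to $M$ of a function on $\mathbb R^D$ with $C^2$-norm at most $L$.

Let $\mathcal M$ be the class of these manifolds and $\mathcal P$ the class of these distributions. On $\mathcal M$ the reach is bounded below, balls of small radius $r$ have volume of order $r^d$, and geodesic and Euclidean distances are comparable. Nothing is assumed about eigenvalues or about the critical points of the HKS.

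**Definition 3.3 (Constants).** Unless stated otherwise, $C$ and $c$ denote positive constants depending only on $d,D,k,L$. The symbol $C_t$ stands for $C(t+1/t)^C$.

Let $N\in\mathcal M$ have metric $g$ and heat kernel $p$. For tangent vectors $e,e'$, put
$$
\mathsf S(e,e')=\tfrac12\big(e\otimes e'+e'\otimes e-\langle e,e'\rangle g\big),\qquad G(x,z)=\int_0^1p_s(x,z)\,ds.
$$
Define symmetric tensors at $z\in N\setminus\{x,y\}$ by
$$
\begin{aligned}
Q_t(x,y;z)={}&\int_0^{t/2}\Big[\mathsf S\big(\nabla_zp_s(x,z),\nabla_zp_{t-s}(z,y)\big)-\tfrac12p_s(x,z)\,\dot p_{t-s}(z,y)\,g\Big]ds\\
&-\tfrac14p_{t/2}(x,z)\,p_{t/2}(z,y)\,g-\mathsf S\big(\nabla_zG(x,z),\Pi_z\nabla_xp_t(x,y)\big),\\[2pt]
\mathcal R_t(x,y;z)={}&Q_t(x,y;z)+Q_t(y,x;z).
\end{aligned}
$$
Throughout, $\sigma=\max(d-2,1/2)$.

**Theorem 3.4.** *(a) With $r=|x-z|\wedge|y-z|$, we have $|\mathcal R_t(x,y;z)|\le C_tr^{-\sigma}$. The first derivatives of $\mathcal R$ in $t,x,y$ are bounded by $C_tr^{-d}$.*

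*Now let $p'$ be the heat kernel of a metric $g+\gamma$ on $N$, where $\|\gamma\|_{C^{1,1}}\le B$ and $\delta=\|\gamma\|_\infty\le c$. Constants may also depend on $B$. Put*
$$
\bar\gamma=\gamma-\tfrac12(\operatorname{tr}\gamma)g,\qquad V(x)=\Pi_x\int_N\bar\gamma(z)\nabla_zG(x,z)\,dz.
$$
*(b) For all $t,x,y$,*
$$
p'_t(x,y)=p_t(x,y)+\langle V(x),\nabla_xp_t(x,y)\rangle+\langle V(y),\nabla_yp_t(x,y)\rangle+\int_N\langle\mathcal R_t(x,y;\cdot),\gamma\rangle+O(C_t\delta^{3/2}).
$$
*(c) There is a diffeomorphism $\Psi$ of $N$, not depending on $t$, such that*
$$
p'_t(\Psi x,\Psi y)=p_t(x,y)+\int_N\langle\mathcal R_t(x,y;\cdot),\gamma\rangle+O(C_t\delta^{3/2}).
$$

For $d\ge3$, the kernel defining $V$ has a singularity of order $r^{1-d}$, while that of $\mathcal R$ is only $r^{2-d}$. The latter is square integrable exactly when $d<4$, which explains the two cases in (1).

## 4 Minimax rates

### 4.1 The estimator

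Let $m=n/4$ and $h=(A\log n/n)^{1/d}$, where $A=A(d,D,k,L)$ is a large constant. Split off three consecutive blocks $\mathcal X_1,\mathcal X_2,\mathcal X_3$ of the sample, with independent Poisson$(m)$ sizes. With probability at most $e^{-cn}$ the sizes add up to more than $n$, and we then return an arbitrary kernel space. Up to this event, the blocks are independent Poisson processes with intensity $mP$.

The first block gives a pilot manifold: take any $N\in\mathcal M$ that contains $\mathcal X_1$. The choice can be made measurable, since $\mathcal M$ is compact in the Hausdorff distance. Let $\pi$ be the nearest point projection onto $N$. The residual of a point $X$ is recorded in the tensor
$$
\gamma_0(X)=-2\langle \mathrm{II}^N_{\pi X},\,X-\pi X\rangle.
$$

The third block gives weights that remove the density. With $\nu(x)=\#(\mathcal X_3\cap B(x,h))$, put
$$
w(x)=\frac{v_dh^d}{(1+\nu(x))\vee\lambda_0},\qquad\lambda_0=\frac{mv_dh^d}{4L}.
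$$

Finally, we smooth the residuals of the second block with the kernel $\mathcal R$ of $N$. Let $\chi(s)=(s-1)_+\wedge1$, and truncate the kernel to
$$
\mathcal R^h_t(x,y;z)=\chi(|x-z|/h)\,\chi(|y-z|/h)\,\mathcal R_t(x,y;z).
$$
The estimator is the kernel space $\widehat M=(N,\hat p)$, where
$$
\hat p_t(x,y)=p^N_t(x,y)+\sum_{X\in\mathcal X_2}w(X)\,\big\langle\mathcal R^h_t(x,y;\pi X),\gamma_0(X)\big\rangle.\tag{3}
$$
Points without a unique projection are omitted from the sum.

### 4.2 Upper and lower bounds

Estimators may be randomized, and expectations are outer expectations where necessary.

**Theorem 4.1.** *For all large $n$,* $\ \sup_{P\in\mathcal P}\mathbb E\big[\mathsf d(\widehat M,M)\wedge1\big]\le Cr_n.$

The lower bound holds already for one diffusion time and for homology in degree zero.

**Theorem 4.2.** *There is $L_0=L_0(d,D,k)$ such that, for $L\ge L_0$, each $\tau>0$ and all large $n$,*
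$$
\inf_{\widehat{\mathrm D}}\sup_{P\in\mathcal P}\mathbb E\big[\mathsf b(\widehat{\mathrm D},\mathrm{Dgm}_\tau M)\wedge1\big]\ge c\,r_n.
$$
*The infimum is over all estimators of the diagram, and $c$ also depends on $\tau$.*

Together with (2), the two theorems give the minimax rate.

**Corollary 4.3.** *For $L\ge L_0$, with the infimum taken over all estimators with values in kernel spaces,*
$$
\inf_{\widetilde M}\sup_{P\in\mathcal P}\mathbb E\big[\mathsf d(\widetilde M,M)\wedge1\big]\asymp r_n.
$$

The next result shows that the relabeling is essential.

**Proposition 4.4.** *Let $d\ge3$, $L\ge L_0$ and $\tau>0$. For all large $n$, every estimator $\widehat H:\mathbb R^D\to\mathbb R$ satisfies*
$$
\sup_{P\in\mathcal P}\mathbb E\sup_{x\in M}|\widehat H(x)-H^M_\tau(x)|\ge c\,n^{-(k+1)/d},
$$
*where $c$ also depends on $\tau$.*

## 5 Applications

### 5.1 Persistence diagrams of the heat kernel signature

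**Corollary 5.1.** *For each compact interval $T\subset(0,\infty)$ and all large $n$,*
$$
\sup_{P\in\mathcal P}\mathbb E\Big[\sup_{\tau\in T}\mathsf b(\mathrm{Dgm}_\tau\widehat M,\mathrm{Dgm}_\tau M)\wedge1\Big]\le C(T)\,r_n.
$$
*For $L\ge L_0$, the rate is minimax optimal, even if $T$ is a single point.*

On the diagonal, the two displacement terms in Theorem 3.4(b) add up to $\langle V(x),\nabla H^N_t(x)\rangle$. They vanish at critical points of the HKS. This is the counterpart of the critical point effect that Bae and Polonik (2026a) found for kernel smoothing.

### 5.2 Comparing two shapes

Suppose that independent samples of size $n$ are drawn from $P_1,P_2\in\mathcal P$. The densities and poses are unrelated, and no correspondence is given.

**Corollary 5.2.** *For all large $n$, the statistic $\mathsf d(\widehat M_1,\widehat M_2)\wedge1$ estimates $\mathsf d(M_1,M_2)\wedge1$ with expected error at most $Cr_n$. For $L\ge L_0$, every estimator has worst-case expected error at least $cr_n$ if $d\le3$, and at least $cn^{-(k+2)/d}$ if $d\ge4$.*

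## 6 Discussion

The estimator uses $d$ and $L$, but it adapts to $k\in\{4,\dots,\bar k\}$ for any fixed $\bar k$. The classes $\mathcal M$ are nested in $k$, so it suffices to take the pilot from the smoothest class that has a member containing $\mathcal X_1$, and to choose $A$ large enough for all these $k$.

The results concern statistical accuracy only. We do not give an efficient algorithm for the pilot or for $\mathsf d$, and we make no claim that a graph Laplacian attains (1). The condition $k\ge4$ lets us neglect terms that are nonlinear in the pilot error. Smaller $k$, rougher densities, noise and boundaries are not covered. For $d\ge4$, a logarithmic gap remains in Corollary 5.2.

## References

- Aamari, E., Berenfeld, C. and Levrard, C. (2023). Optimal reach estimation and metric learning. *Ann. Statist.* 51.
- Aamari, E. and Levrard, C. (2019). Nonasymptotic rates for manifold, tangent space and curvature estimation. *Ann. Statist.* 47.
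- Aronson, D. G. (1967). Bounds for the fundamental solution of a parabolic equation. *Bull. Amer. Math. Soc.* 73.
- Aubin, T. (1998). *Some Nonlinear Problems in Riemannian Geometry*. Springer.
- Bae, E. and Polonik, W. (2026a). Kernel smoothing on manifolds. arXiv:2601.16777.
- Bae, E. and Polonik, W. (2026b). First-order asymptotic expansions for spectral convergence of normalized graph Laplacians constructed from samples on manifolds. arXiv:2611.13623.
- Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals. *Vestnik Moskov. Univ.* 4.
- Bérard, P., Besson, G. and Gallot, S. (1994). Embedding Riemannian manifolds by their heat kernel. *Geom. Funct. Anal.* 4.
- Chaubet, Y. and Divol, V. (2025). Minimax spectral estimation of weighted Laplace operators. arXiv:2511.22694.
- Chazal, F., de Silva, V., Glisse, M. and Oudot, S. (2016). *The Structure and Stability of Persistence Modules*. Springer.
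- Cheng, X. and Wu, N. (2026). Learning manifold diffusion semigroups from graph transition matrices. arXiv:2605.25383.
- Cohen-Steiner, D., Edelsbrunner, H. and Harer, J. (2007). Stability of persistence diagrams. *Discrete Comput. Geom.* 37.
- DeTurck, D. and Kazdan, J. (1981). Some regularity theorems in Riemannian geometry. *Ann. Sci. École Norm. Sup.* 14.
- Dey, T. K., Li, K., Luo, C., Ranjan, P., Safa, I. and Wang, Y. (2010). Persistent heat signature for pose-oblivious matching of incomplete models. *Comput. Graph. Forum* 29.
- Dunson, D. B., Wu, H.-T. and Wu, N. (2021). Spectral convergence of graph Laplacian and heat kernel reconstruction in $L^\infty$ from random samples. *Appl. Comput. Harmon. Anal.* 55.
- Friedman, A. (1964). *Partial Differential Equations of Parabolic Type*. Prentice-Hall.
- García Trillos, N., Li, C. and Venkatraman, R. (2025). Minimax rates for the estimation of eigenpairs of weighted Laplace–Beltrami operators on manifolds. arXiv:2506.00171.
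- Heinrich, S. (2006). The randomized information complexity of elliptic PDE. *J. Complexity* 22.
- Kasue, A. and Kumura, H. (1994). Spectral convergence of Riemannian manifolds. *Tôhoku Math. J.* 46.
- Kim, A. K. H. and Zhou, H. H. (2015). Tight minimax rates for manifold estimation under Hausdorff loss. *Electron. J. Stat.* 9.
- Krieg, D., Novak, E. and Sonnleitner, M. (2022). Recovery of Sobolev functions restricted to iid sampling. *Math. Comp.* 91.
- Sun, J., Ovsjanikov, M. and Guibas, L. (2009). A concise and provably informative multi-scale signature based on heat diffusion. *Comput. Graph. Forum* 28.
- van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

## A Proofs

### A.1 Auxiliary results

We use three standard facts.

*Heat kernel bounds.* Consider a metric on $N\in\mathcal M$ that lies between $g/2$ and $2g$ and has bounded $C^{1,1}$-norm. For $0\le i,j,l\le2$, its heat kernel satisfies
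$$
|\partial_t^l\nabla_x^i\nabla_y^jp_t(x,y)|\le C\,(t\wedge1)^{-(d+i+j)/2-l}\,e^{-c|x-y|^2/t}.\tag{4}
$$
This is the Gaussian upper bound (Aronson, 1967), followed by interior Schauder estimates in each variable (Friedman, 1964).

*The Green function.* Let $\Gamma(r)$ be the fundamental solution of $-\operatorname{div}\nabla$ on $\mathbb R^d$. On a fixed smooth closed manifold, for fixed $T>0$ and as $r=\operatorname{dist}(x,z)\to0$,
$$
\int_0^Tp_s(x,z)\,ds=\Gamma(r)(1+o(1)),\qquad\nabla_z\int_0^Tp_s(x,z)\,ds=\Gamma'(r)\nabla_zr+o(r^{1-d}).\tag{5}
$$
Indeed, the integral differs from the Green function by a smooth function; see Aubin (1998, Chapter 4).

*Chaining.* Let $\Theta$ be a bounded subset of a Euclidean space, and let $\alpha>0$. If a continuous process satisfies $\|Z_\theta\|_{\psi_1}\le s$ and $\|Z_\theta-Z_{\theta'}\|_{\psi_1}\le s|\theta-\theta'|^\alpha$, then $\mathbb E\sup_\theta|Z_\theta|\le Cs$. Here $C$ depends on $\alpha$, the dimension and the diameter (van der Vaart and Wellner, 1996, Section 2.2).

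Fix a small $\eta=\eta(d,k)>0$. Call a radius $r$ *good at* $x\in M$ if every point of $M\cap B(x,r)$ is within $\eta r$ of $\mathcal X_1$. Let $\ell(x)$ be the smallest good radius among the numbers $2^{-j}h\ge n^{-1/d}$, $j\ge0$. Set $\ell(x)=h$ if there is none.

**Lemma A.1.** *For $x\in M$, we have $\mathbb E\exp(cn\ell(x)^d)\le C$. There is an event $\mathcal E$, determined by $\mathcal X_1$ and of probability at least $1-Cn^{-k}$, on which $h$ is good at every point. If $d=4$, then on $\mathcal E$ we also have*
$$
\sup_{|x|\le L}\int_M(|x-z|\vee h)^{-4}\,\ell(z)^{2k}\,dz\le Ch^{2k}.\tag{6}
$$

*Proof.* If $r$ is not good at $x$, then one of at most $C$ fixed balls of radius $\eta r/2$, centered on $M$, is empty. This has probability at most $Ce^{-cnr^d}$, which gives the exponential moment. A union bound over a net of $M$ shows that, for large $A$, the radius $h$ is good everywhere with probability at least $1-n^{-k}$.

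Let $d=4$ and $W(x)=\int_M(|x-z|\vee h)^{-4}n\ell(z)^4dz$. Partition $M$ by a grid of cubes of side $h$ in $\mathbb R^D$. Let $W_E$ be the contribution of a cell $E$, and put $a_E=\int_E(|x-z|\vee h)^{-4}dz$. Then $a_E\le C$ and $\sum_Ea_E\le C\log n$. Jensen's inequality gives $\mathbb Ee^{cW_E}\le e^{Ca_E}$ for small $c$.

Since $\ell(z)$ depends only on $\mathcal X_1\cap B(z,2h)$, the cells split into $6^D$ classes within which the $W_E$ are independent. Hölder's inequality over the classes yields $\mathbb Ee^{cW(x)}\le n^C$. Moving $x$ by at most $h$ changes $W(x)$ by a bounded factor. A union bound therefore gives $\sup_xW(x)\le C\log n$ with probability at least $1-n^{-k}$. Finally, $\ell^{2k}\le h^{2k}n\ell^4/(A\log n)$, which proves (6). ∎

**Lemma A.2.** *On $\mathcal E$ and for large $n$, the map $\pi:M\to N$ is a diffeomorphism. Let $F$ be its inverse and $\gamma=F^*g_M-g$. Then*
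$$
|\gamma_0|\le C\ell^k,\qquad|\gamma-\gamma_0\circ F|\le Ch^{2k-2},\qquad\|\gamma\|_\infty\le Ch^k,\qquad\|\gamma\|_{C^{1,1}}\le C.
$$

*Proof.* Fix $x\in M$, put $r=\ell(x)$, and take $x_0\in\mathcal X_1$ within $\eta r$ of $x$. For each vector $e$ of an orthonormal basis of $T_{x_0}M$, there is a point of $\mathcal X_1$ within $\eta r+Cr^2$ of $x_0+re/2$. The secants from $x_0$ to these points lie within $Cr^2$ of both $T_{x_0}M$ and $T_{x_0}N$. Hence these planes make an angle of at most $Cr$. Near $x_0$, both manifolds are therefore graphs over $T_{x_0}M$ with bounded $C^{k-1,1}$-norms.

The difference of the two graph functions has a zero within $\eta r$ of every point of $B(0,r/2)\subset T_{x_0}M$. Let $q$ be its Taylor polynomial of degree $k-1$. By the equivalence of norms on polynomials,
$$
\sup_{B(0,r/2)}|q|\le Cr^k+\eta r\sup_{B(0,r)}|Dq|\le Cr^k+C(d,k)\,\eta\sup_{B(0,r/2)}|q|.
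$$
For small $\eta$ the last term can be absorbed. So the difference is $O(r^k)$ and its derivative is $O(r^{k-1})$. Thus $|x-\pi x|\le Cr^k$, and the angle between $T_xM$ and $T_{\pi x}N$ is at most $Cr^{k-1}$.

It follows that $\pi|_M$ is a local diffeomorphism. It is injective because short secants of $M$ are almost tangent to $N$, and it is surjective because $N$ is connected. The projection $\pi$ has bounded $C^{k-2,1}$-norm near $N$, and hence so does $F$. Since $k\ge4$, this gives $\|\gamma\|_{C^{1,1}}\le C$.

Write $F=\mathrm{id}+\xi$ with $\xi$ normal to $N$. The tangential part of $d\xi$ is $O(|\xi|)$, and the angle bound controls its normal part. Thus $|d\xi|\le Ch^{k-1}$. The remaining claims follow from the identity $\gamma=-2\langle\mathrm{II}^N,\xi\rangle+\langle d\xi,d\xi\rangle$. ∎

**Lemma A.3.** *Let $f$ be a bounded measurable function on $M$. Put $S(f)=\sum_{X\in\mathcal X_2}w(X)f(X)$ and $Z(f)=S(f)-\mathbb ES(f)$. Then, for large $n$ and all $u>0$,*
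$$
\Big|\mathbb ES(f)-\int_Mf\Big|\le Ch^2\|f\|_1,\qquad
\mathbb P\Big(|Z(f)|>C\sqrt{u/n}\,\|f\|_2+C\frac un\|f\|_\infty\Big)\le4e^{-u}.
$$

*Proof.* The variable $\nu(x)$ is Poisson with mean $\lambda=mP(B(x,h))$. In the chart at $x$, the set $M\cap B(x,h)$ lies between the balls of radii $h(1-Ch^2)$ and $h$. The Jacobian is $1+O(h^2)$, and the linear part of $\rho$ integrates to zero over a ball. Therefore
$$
\lambda=mv_dh^d\rho(x)(1+O(h^2))\ge2\lambda_0.
$$
We have $\mathbb E(1+\nu)^{-1}=(1-e^{-\lambda})/\lambda$ and $\mathbb P(\nu<\lambda_0)\le e^{-c\lambda}$. For large $A$ this gives $m\rho(x)\mathbb Ew(x)=1+O(h^2)$, which proves the first claim.

Next, $0\le mw\le4L$. Given $\mathcal X_3$, Bernstein's inequality for Poisson sums gives the asserted bound for $S(f)-\int m\rho wf$.

It remains to bound $\int\rho f\,m(w-\mathbb Ew)$. The variable $mw(x)$ is a bounded, $(C/\lambda)$-Lipschitz function of $\nu(x)$. The Poisson tail bound therefore gives $\|m(w(x)-\mathbb Ew(x))\|_{\psi_2}\le C(nh^d)^{-1/2}$. Use the cells and classes from Lemma A.1. The contribution of a cell $E$ has $\psi_2$-norm at most
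$$
C(nh^d)^{-1/2}\int_E|f|\le Cn^{-1/2}\|f\|_{L^2(E)}.
$$
Within a class, these contributions are independent and centered. The total thus has $\psi_2$-norm at most $Cn^{-1/2}\|f\|_2$. ∎

### A.2 Proof of Theorem 3.4

*Proof of (a).* Put $\varrho=|x-z|$. By (4), for $s\le t/2$,
$$
|\nabla_zp_{t-s}(z,y)-\Pi_z\nabla_xp_t(x,y)|\le C_t(s+\varrho).
$$
Also, $\nabla_zG(x,z)-\int_0^{t/2}\nabla_zp_s(x,z)\,ds$ is bounded by $C_t$. Combining the first and last terms of $Q$, we obtain
$$
|Q_t(x,y;z)|\le C_t+C_t\int_0^{t/2}\big[(s+\varrho)|\nabla_zp_s(x,z)|+p_s(x,z)\big]ds\le C_t\varrho^{-\sigma}.
$$
For the derivatives no cancellation is needed. After differentiating each term, the most singular integral is $\int_0^1s^{-(d+2)/2}e^{-c\varrho^2/s}ds\le C\varrho^{-d}$. ∎

*Proof of (b).* Let $J=\det(I+\gamma)^{1/2}$ and $\mathsf A=J(I+\gamma)^{-1}$, so that $J\dot p'=\operatorname{div}(\mathsf A\nabla p')$. Put $u=p_s(x,\cdot)$ and $v=p'_{t-s}(\cdot,y)$, and write $\dot v=\dot p'_{t-s}(\cdot,y)$. Integration by parts gives
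$$
\begin{aligned}
\frac d{ds}\int uv&=\int\langle(\mathsf A-I)\nabla u,\nabla v\rangle+\int(J-1)u\dot v,\\
\frac d{ds}\int Juv&=\int\langle(\mathsf A-I)\nabla u,\nabla v\rangle+\int(J-1)\dot uv.
\end{aligned}
$$
As $s\to0$ we have $\int uv\to p'_t(x,y)$, and as $s\to t$ we have $\int Juv\to p_t(x,y)$. Integrate the first identity over $(0,t/2)$ and the second over $(t/2,t)$. This yields
$$
(p_t-p'_t)(x,y)=\int_0^t\!\!\int\langle(\mathsf A-I)\nabla u,\nabla v\rangle\,ds+\int(J-1)\Big[\int_0^{t/2}u\dot v\,ds+\int_{t/2}^t\dot uv\,ds+uv\big|_{s=t/2}\Big].\tag{7}
$$
On each half interval, bound the factor with the smaller time in $L^1$ and the other in $L^\infty$. By (4), all integrals converge and
$$
|p'_t-p_t|\le C\delta(1+t)(t\wedge1)^{-d/2}.
$$

We interpolate between this bound and (4). On an interval of length $\varrho$,
$$
\|f'\|_\infty\le C\|f\|_\infty/\varrho+C(\|f\|_\infty\|f''\|_\infty)^{1/2}.
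$$
Apply this in space with $\varrho=c\sqrt{t\wedge1}$, and in time with $\varrho=t\wedge1$. Bound the term $\|f\|_\infty/\varrho$ using the geometric mean of the two available bounds on $\|f\|_\infty$. For $i+l\le1$, we obtain
$$
|\partial_t^l\nabla^i_x(p'_t-p_t)(x,y)|\le C\delta^{1/2}(1+t)(t\wedge1)^{-(d+i)/2-l}e^{-c|x-y|^2/t}.\tag{8}
$$

Hence replacing $p'$ by $p$ on the right-hand side of (7) costs at most $C_t\delta^{3/2}$. Moreover,
$$
\mathsf A-I=-\bar\gamma+O(\delta^2),\qquad J-1=\tfrac12\operatorname{tr}\gamma+O(\delta^2),\qquad\langle\bar\gamma e,e'\rangle=\langle\mathsf S(e,e'),\gamma\rangle.
$$
Up to $C_t\delta^{3/2}$, the difference $p'_t-p_t$ is therefore the integral against $\gamma$ of the kernel obtained from $\mathcal R$ by deleting the last term of each $Q$. For $e\in T_xN$,
$$
\int\langle\mathsf S(\nabla_zG(x,z),\Pi_ze),\gamma(z)\rangle\,dz=\langle V(x),e\rangle.
$$
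So the deleted terms account exactly for the two terms containing $V$. ∎

*Proof of (c).* By (4), $\|V\|_\infty\le C\delta$. For a constant vector $e\in\mathbb R^D$,
$$
\int\langle\bar\gamma\nabla_zG(x,z),e\rangle\,dz=-\int G(x,z)\operatorname{div}(\bar\gamma\,\Pi e)(z)\,dz.
$$
Interpolation gives $\|\gamma\|_{C^1}\le C\delta^{1/2}$. Since $\int|\nabla_xG(x,z)|\,dz\le C$, we get $\|V\|_{C^1}\le C\delta^{1/2}$.

Let $\Psi(x)$ be the nearest point of $N$ to $x-V(x)$. For small $\delta$, this map is $C^1$-close to the identity and hence a diffeomorphism. It satisfies $\Psi(x)=x-V(x)+O(\delta^2)$. By Taylor's formula, (4) and (8),
$$
p'_t(\Psi x,\Psi y)=p'_t(x,y)-\langle V(x),\nabla_xp_t(x,y)\rangle-\langle V(y),\nabla_yp_t(x,y)\rangle+O(C_t\delta^{3/2}).
$$
Now apply (b). ∎

### A.3 Proof of Theorem 4.1

Condition on $\mathcal X_1$ and assume that $\mathcal E$ holds. The complement contributes $O(n^{-k})=O(r_n)$ to the risk. Let $\theta=(t/(1+t),x,y)$, which ranges over a bounded set. Put
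$$
R_\theta(z)=e^{-t-1/t}\,\mathcal R^h_t(x,y;z),\qquad f_\theta(X)=\langle R_\theta(\pi X),\gamma_0(X)\rangle.
$$

Given $\theta$ and $\theta'$, let $\bar r$ be the larger of $h$ and the distance from $z$ to $\{x,y,x',y'\}$. The exponential weight absorbs every factor $C_t$, so Theorem 3.4(a) gives
$$
|R_\theta|\le C\bar r^{-\sigma},\qquad|R_\theta-R_{\theta'}|\le C|\theta-\theta'|\,\bar r^{-d}.\tag{9}
$$
The second bound follows from the mean value theorem if $|\theta-\theta'|\le c\bar r$. Otherwise it follows from the first, since $\sigma+1\le d$. For $d\le3$, a geometric mean of the two bounds gives
$$
|R_\theta-R_{\theta'}|\le C|\theta-\theta'|^{1/20}\,\bar r^{-\sigma'},\qquad\sigma'=\frac{19\sigma+d}{20}<\frac{2d}5.\tag{10}
$$
Both (9) and (10) also hold without truncation, with $h=0$.

Apply Theorem 3.4(c) to the tensor $\gamma$ of Lemma A.2, and let $\Phi=F\circ\Psi$. Then
$$
e^{-t-1/t}\big(\hat p_t(x,y)-p^M_t(\Phi x,\Phi y)\big)=Z(f_\theta)+\mathcal A_1+\mathcal A_2+O(h^{3k/2}),
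$$
where
$$
\mathcal A_1=\mathbb ES(f_\theta)-\int_Nf_\theta\circ F,\qquad\mathcal A_2=\int_Nf_\theta\circ F-e^{-t-1/t}\int_N\langle\mathcal R_t(x,y;\cdot),\gamma\rangle.
$$

*Bounding the bias.* The Jacobian of $F$ is $1+O(h^k)$, and $\|f_\theta\|_1\le Ch^k$. By Lemma A.3, $|\mathcal A_1|\le Ch^{k+2}$. In $\mathcal A_2$, replacing $\gamma$ by $\gamma_0\circ F$ costs $Ch^{2k-2}$, and the truncation costs $Ch^{k+d-\sigma}$.

Since $k\ge4$, both $3k/2$ and $2k-2$ are at least $k+2$. The terms other than $Z(f_\theta)$ are thus $O(h^{k+2})$ for $d\ge3$ and $O(h^{k+3/2})$ for $d=2$. In every case they are $O(r_n)$.

*Bounding the stochastic part for $d\ge4$.* By (9) and Lemma A.2,
$$
\|f_\theta\|_\infty\le Ch^{k+2-d},\qquad\|f_\theta\|_2\le Ch^{k+2-d/2}.
$$
The second bound follows by direct integration if $d\ge5$, and from (6) if $d=4$. By (9), we may restrict $\theta$ to a net of cardinality $n^C$, at an expected cost of $O(n^{-k})$. Lemma A.3 and a union bound then give
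$$
\mathbb E\sup_\theta|Z(f_\theta)|\le C\sqrt{\frac{\log n}n}\,h^{k+2-d/2}+C\,\frac{\log n}n\,h^{k+2-d}+Cn^{-k}\le Ch^{k+2}.
$$

*Bounding the stochastic part for $d\le3$.* The function $\bar r^{-\sigma'}$ is bounded in $L^{5/2}$. By (10), Hölder's inequality and Lemma A.3,
$$
\|Z(f_\theta)-Z(f_{\theta'})\|_{\psi_1}\le Cs\,|\theta-\theta'|^{1/20},\qquad s=n^{-1/2}\|\ell^k\|_{10}+n^{-1}h^{k-\sigma'}.
$$
Likewise $\|Z(f_\theta)\|_{\psi_1}\le Cs$. Chaining bounds the conditional expectation of $\sup_\theta|Z(f_\theta)|$ by $Cs$. Lemma A.1 gives $\mathbb E\|\ell^k\|_{10}\le Cn^{-k/d}$. The second term of $s$ is $o(r_n)$, because $\sigma'<d/2$. ∎

### A.4 Proof of Theorem 4.2

In this subsection and the next, constants may depend on $\tau$. Let $\mathbb S$ be the unit sphere of $\mathbb R^{d+1}\subset\mathbb R^D$. Its HKS is a constant $H_\tau$, and $\dot H_\tau<0$ by the eigenfunction expansion.

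Fix a smooth function $\psi:[0,\infty)\to[0,1]$ that equals $1$ near $0$ and is supported in $[0,1)$. Take disjoint caps of radius $b$ with centers $z_1,\dots,z_I$. For $\omega\in[-1,1]^I$ and a small constant $a>0$, put
$$
\psi_j(z)=\psi(\operatorname{dist}(z,z_j)/b),\qquad\zeta=ab^k\sum_j\omega_j\psi_j.
$$
Let $P_\omega$ be the law of $(1+\zeta(Y))Y$ with $Y$ uniform on $\mathbb S$, and let $M_\omega$ be its support. We have $\|\zeta\|_{C^k}\le Ca$, and the density of $P_\omega$ is a smooth function of $\zeta$ and $d\zeta$. Thus $P_\omega\in\mathcal P$ for $L\ge L_0$.

The metric of $M_\omega$, pulled back to $\mathbb S$, is $(1+\zeta)^2g+d\zeta\otimes d\zeta$. On the sphere, $\nabla_xp_\tau(x,y)$ vanishes at $y=x$. Since $k\ge4$, Theorem 3.4(b) shows that the pulled-back HKS satisfies
$$
H^\omega_\tau(x)=H_\tau+ab^k\sum_j\omega_jq_j(x)+O(a^{3/2}b^{k+2}),\tag{11}
$$
where $q_j(x)=\int\mathsf K(x,z)\psi_j(z)\,dz$ and $\mathsf K(x,z)=2\operatorname{tr}\mathcal R_\tau(x,x;z)$.

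**Lemma A.4.** *As $r=\operatorname{dist}(x,z)\to0$,*
$$
\mathsf K(x,z)=\kappa\,\Gamma(r)(1+o(1)),\qquad\kappa=-\frac{8(d-1)}d\,\dot H_\tau>0.
$$

*Proof.* Write the heat kernel of $\mathbb S$ as $p_t(r)$. By definition,
$$
\mathsf K=-2(d-2)\int_0^{\tau/2}\partial_rp_s\,\partial_rp_{\tau-s}\,ds-2d\int_0^{\tau/2}p_s\,\dot p_{\tau-s}\,ds-d\,p_{\tau/2}^2.
$$
The heat equation at $r=0$ gives $d\,\partial_r^2p_t(0)=\dot H_t$. Hence
$$
\partial_rp_{\tau-s}=r\big(\dot H_\tau/d+O(s+r)\big),\qquad\dot p_{\tau-s}=\dot H_\tau+O(s+r).
$$
By (4), the error terms contribute $o(\Gamma(r))$. For $d\ge3$ we have $r\Gamma'=-(d-2)\Gamma$, and for $d=2$ the first integral has coefficient zero. So (5) gives
$$
\mathsf K=\Big(\frac{2(d-2)^2}d-2d\Big)\dot H_\tau\,\Gamma(r)+o(\Gamma(r)),
$$
which is the claim. ∎

For $d\ge3$, let $U$ be the radial profile of the Newtonian potential $\Gamma*\psi(|\cdot|)$ on $\mathbb R^d$. It is positive and decreases strictly to zero. As $b\to0$, uniformly in $x$,
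$$
q_j(x)=\kappa b^2\,U(\operatorname{dist}(x,z_j)/b)+o(b^2).\tag{12}
$$
Within distance $Rb$ of $z_j$, for any fixed $R$, this follows from Lemma A.4 by rescaling. Beyond that distance, $q_j(x)$ and the main term are both $O(R^{2-d}b^2)$.

*The case $d\ge4$.* Take $b=(c_0\log n/n)^{1/d}$ with $c_0$ small. Choose $I\asymp b^{-d/4}$ centers at mutual distances at least $b^{1/4}$. Let $\omega\in\{0,1\}^I$, and write $|\omega|=\sum_j\omega_j$.

For each $x$, all centers except at most one are at distance at least $b^{1/4}/2$. These centers contribute at most $CIb^{d}b^{(2-d)/4}\le Cb^{(d+1)/2}=o(b^2)$ to $\sum_j|q_j(x)|$.

Put $\epsilon=U(0)/100$ and $\Lambda=\kappa ab^{k+2}$. Fix $a$ small enough. By (11) and (12), for large $n$ the function $(H^\omega_\tau-H_\tau)/\Lambda$ is uniformly within $2\epsilon$ of
$$
f_\omega(x)=\sum_j\omega_j\big(U(\operatorname{dist}(x,z_j)/b)-\epsilon\big)_+.
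$$

The summands of $f_\omega$ have disjoint supports. For $\omega\ne0$, its diagram in degree zero has $|\omega|$ points born at level $99\epsilon$. One never dies, and the others die at level $0$. For $\omega=0$, it has a single point, which is born at $0$ and never dies.

Diagrams of this kind with different values of $|\omega|$ are at distance at least $49\epsilon$. By stability, the corresponding diagrams of $M_\omega$ are at distance at least $45\epsilon\Lambda$. An estimator with error below $22\epsilon\Lambda$ therefore determines $|\omega|$.

Give $\omega$ the uniform prior, and generate the data from uniform points $Y_1,\dots,Y_n$. A given cap contains no $Y_i$ with probability at least $n^{-Cc_0}$, while $I\ge n^{1/5}$. These events are pairwise negatively correlated. For small $c_0$, Chebyshev's inequality shows that some cap is empty with probability tending to one.

On that event, the parity of $|\omega|$ is uniform given the $Y_i$ and the data. So, for large $n$, every estimator has error at least $22\epsilon\Lambda\asymp r_n$ with probability at least $1/3$.

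*The case $d\le3$.* Fix $x_0\in\mathbb S$. By Lemma A.4, there is an open set on which $\mathsf K(x_0,\cdot)\ge1$. Let $b=(Kn)^{-1/d}$ with $K$ large, and place $I\asymp b^{-d}$ disjoint caps in this set. Then $\sum_jq_j(x_0)\ge c$. In this part, $c$ and $C$ do not depend on $K$.

Consider two priors, under which the $\omega_j$ are independent signs with mean $0$ and mean $\vartheta=1/(4\sqrt n)$, respectively. Given the $Y_i$, the data depend on at most $n$ of the signs. The Kullback–Leibler divergence between the two laws of the data is thus at most $n\vartheta^2=1/16$. By Pinsker's inequality, their total variation distance is below $1/4$.

Let $\tilde q_j(\theta)=2\int\psi_j\operatorname{tr}R_\theta$, using the untruncated kernel of $\mathbb S$. By the Cauchy–Schwarz inequality, (9) and (10),
$$
\sum_j\tilde q_j(\theta)^2\le Cb^d,\qquad\sum_j\big(\tilde q_j(\theta)-\tilde q_j(\theta')\big)^2\le Cb^d|\theta-\theta'|^{1/10}.
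$$
Under the first prior, Hoeffding's inequality and chaining give $\mathbb E\sup_\theta|\sum_j\omega_j\tilde q_j(\theta)|\le C(Kn)^{-1/2}$. Note that $b^{k+2}=o(b^kn^{-1/2})$, because $d\le3$. By Theorem 3.4(c), with probability at least $7/8$,
$$
e^{-\tau-1/\tau}\,\big|\max H^\omega_\tau-H_\tau\big|\le\mathsf d(M_\omega,\mathbb S)\le Cab^k(Kn)^{-1/2}.\tag{13}
$$

Under the second prior, $\sum_j\omega_jq_j(x_0)$ has mean at least $cn^{-1/2}$ and variance at most $C(Kn)^{-1}$. For large $K$, equation (11) shows that, with probability at least $7/8$,
$$
e^{\tau+1/\tau}\,\mathsf d(M_\omega,\mathbb S)\ge\max H^\omega_\tau-H_\tau\ge c\,ab^kn^{-1/2}.\tag{14}
$$

Fix $K$ so large that the ranges in (13) and (14), for both $\max H^\omega_\tau$ and $\mathsf d(M_\omega,\mathbb S)$, are separated by a multiple of $b^kn^{-1/2}\asymp r_n$. The error probabilities of any test between the priors add up to at least $3/4$. Hence any estimator of $\max H^\omega_\tau$ has error at least $cr_n$ with probability at least $1/4$ under one of the priors.

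This maximum is the birth level of the unique point of the degree zero diagram that never dies. It is therefore $1$-Lipschitz for $\mathsf b$, which completes the proof. ∎

### A.5 Proof of Proposition 4.4

Let $N$ be the sphere with a single bump of radius $b_0$, where $a$ and $b_0$ are small and fixed. By (11) and (12), the values of $H^N_\tau$ at distance $2b_0$ from the center and at the antipode are different. So there is a point $x_0$ in the interior of the round part of $N$ with $e=\nabla H^N_\tau(x_0)\ne0$.

Obtain $M$ from $N$ by adding a second bump $\zeta\ge0$ of radius $b=n^{-1/d}$ and height $ab^k$. Center it at distance $2b$ from $x_0$ in the direction of $e$. Then $x_0\in M\cap N$. The change of metric is supported in the small cap, and $\bar\gamma=(2-d)\zeta g+O(b^{2k-2})$.

On this cap, $r=\operatorname{dist}(x_0,\cdot)$ satisfies $r\asymp b$ and $\langle\nabla r,e\rangle\ge|e|/2$. Since $d\ge3$, (5) gives $|\langle V(x_0),e\rangle|\ge cb^{k+1}$. By Theorem 3.4(a) and (b),
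$$
H^M_\tau(x_0)-H^N_\tau(x_0)=\langle V(x_0),e\rangle+O(b^{k+2}).
$$
Generate both samples from the same points $Y_i$. They coincide whenever the small cap is empty, which has probability at least $c$. The risk is therefore at least $cb^{k+1}$ under one of the two distributions. ∎

### A.6 Proofs of Corollaries 5.1 and 5.2

Corollary 5.1 follows from (2) and Theorems 4.1 and 4.2. The upper bound in Corollary 5.2 follows from Theorem 4.1 and the triangle inequality.

For the lower bounds in Corollary 5.2, let $P_2$ be uniform on $\mathbb S$ and take $\tau=1$. If $d\le3$, use the two priors leading to (13) and (14).

If $d\ge4$, compare $M_1=\mathbb S$ with a sphere carrying one bump of radius $b=n^{-1/d}$. By (11) and (12), the latter is at $\mathsf d$-distance at least $cb^{k+2}$ from $\mathbb S$. The two samples can be coupled to coincide with probability at least $c$, which gives the bound. ∎
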